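# The Value of Advance Notice in Online IaaS Auctions with Server Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cloud users can bid for virtual machines (VMs) well before they need them. We determine what this notice is worth when bids are divisible and the provider may answer a bid as late as the start of its VM. Let every bid arrive at least Γ slots before its VM starts, and let every VM end within D slots of its start. With hard server capacities, the optimal competitive ratio in social welfare is exactly 1 + D/(Γ+1) in the worst case over systems. With uncapacitated server costs proportional to (load)^{1+β}, for fixed β > 0, it is

$$1+\Big(\frac{\pi^2}{32}+o(1)\Big)(1+\beta)\Big(\frac D\Gamma\Big)^2\qquad\text{as }\Gamma/D\to\infty .$$

The algorithm attaining this constant comes from a minimax argument, and we do not show it to be truthful or efficient. We also give explicit auctions that are truthful in price, demand, arrival time and occupation times. One attains the capacitated ratio exactly. Together they attain the optimal order of loss under these power costs, Θ(min{D/Γ, (1+β)(D/Γ)²}), for all β > 0 and Γ ≥ D. No bounds on valuations are needed.

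**Keywords:** Cloud Computing; Advance Reservation; Server Costs; Online Algorithms; Truthful Mechanisms

## 1. INTRODUCTION

Zhang, Huang, Wu, Li and Lau [1] introduced an online auction model for Infrastructure-as-a-Service (IaaS) clouds in which users bid for future, time-varying resource bundles and the provider pays convex server costs. In their simulations, the competitive ratio improves with the average time Γ between a bid's arrival and its VM's start. Their guarantees do not involve Γ. Indeed, if each bid must be answered before the next is seen, notice cannot help in the worst case, because postponing every VM by Γ slots gives an equivalent instance.

A provider that receives notice need not answer at once, however. We let it wait until the VM is due to start, and ask: *how much welfare does notice then buy, and do server costs change the answer?*

The standard way to use lookahead is to optimize over windows and average over their offsets. This loses a fraction of about D/Γ at the window boundaries. We show that this loss is unavoidable under hard capacities, but not under superlinear costs. A capacity must hold exactly, whereas a smooth cost charges only a second-order amount for a small imbalance in load. The boundary effect can then be spread over the whole notice period.

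**Our Contributions.** All results concern divisible bids answered by their start times. Indivisible small bids are treated in Proposition 2.

*First*, for uncapacitated costs with exponents at most 1+β, we design an auction that averages VCG outcomes with smooth weights. Its ratio is 1 + O((1+β)(D/Γ)²) once Γ/D exceeds a constant multiple of √(1+β). Smooth weights would ordinarily reward a user for misreporting her start time. We remove this incentive by giving her the best weights she could obtain, and show that the guarantee survives this choice (Theorems 1 and 2).

*Second*, for capacitated servers, flat averaging gives a truthful auction with ratio 1 + D/(Γ+1). We prove that no algorithm does better when the number of resource types is unrestricted (Theorems 3 and 4).

*Third*, for uncapacitated costs with a common exponent, we prove that the better of the two auctions has the optimal order of loss for all β and Γ ≥ D (Corollary 1). We then find the sharp constant π²/32 for general online algorithms (Theorem 6). Its upper bound rests on a maximal inequality for moving averages of a martingale.

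**Organization.** Sec. 2 reviews earlier work and Sec. 3 gives the model. Secs. 4 and 5 present the two auctions. Sec. 6 determines the optimal ratio, and Sec. 7 concludes.

## 2. RELATED WORK

Blum *et al.* [2] initiated online auctions with production costs. Huang and Kim [3] characterized the optimal ratio for infinitesimal bids. For cost y^{1+β} with β ≥ 1 it is (1+β)^{1+1/β}, which is at least 4. Tan *et al.* [4] added capacity limits. For reusable capacity without advance booking, Ekbatani *et al.* [5] obtain asymptotically optimal ratios that are logarithmic in the ranges of rewards and durations. These works, like [1], answer each bid on arrival. Deadline slack [6] and batching [7] are other ways to relax the timing of decisions.

Lookahead is best understood in online optimization with switching costs. Averaging Fixed Horizon Control [8] and its synchronized variant [9] are (1+O(1/w))-competitive with window w. For smooth, strongly convex costs, regret decays exponentially in w [10]. Our lower bounds rule out exponential decay here, even with quadratic server costs. Christou *et al.* [11] study lookahead in online batching, where capacity also limits its value. We know of no earlier analysis of the value of notice in auctions with production costs.

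We borrow several ideas. The dual analysis follows the Fenchel framework of [1, 3]. Flat averaging is the shifting technique of [12], as used in [8], so the new part of Sec. 5 is mainly the exact lower bound. Smooth windows with quadratic error are familiar from the IMS localization formula [13]. Allocating by conditional expectations of the offline optimum appears in stochastic matching [14], and passing from Bayesian to worst-case guarantees by minimax is standard (*e.g.*, [15]).

## 3. PROBLEM MODEL

### 3.1 Cloud System and the Auction

There are S servers and R resource types. Bid i arrives in slot $t_i$ and offers $b_i\ge0$ for a VM occupying $[t_i^-,t_i^+]$, with demand $d_{ir}(t)\ge0$ for resource r in slot t. For known integers Γ ≥ 0 and D ≥ 1, every bid satisfies

$$t_i\le t_i^--\Gamma,\qquad 0\le t_i^+-t_i^-\le D .$$

By slot $t_i^-$, having seen all bids that have arrived by then, the provider irrevocably chooses $x_{is}\ge0$ with $\sum_sx_{is}\le1$. This is the fraction of bid i served on server s.

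A *cell* is a triple e = (r,s,t). Bid i places load $z_{ie}=d_{ir}(t)x_{is}$ on it, and its total load is $y_e=\sum_iz_{ie}$. We consider two kinds of cost.

- *Superlinear:* $f_e(y)=h_{rs}y^{1+\beta_{rs}}$ for all y ≥ 0, with $h_{rs},\beta_{rs}>0$.
- *Capacitated*, as in [1]: the same formula for $y\le C_{rs}$, with $h_{rs},\beta_{rs}\ge0$, and +∞ beyond $C_{rs}$.

Throughout, we write

$$\beta=\max_{r,s}\beta_{rs},\qquad k=1+\beta,\qquad q=k/\beta,\qquad n=\Gamma+D+1 .$$

### 3.2 Mechanism Design Goals

The social welfare is $W(x)=\sum_ib_i\sum_sx_{is}-\sum_ef_e(y_e)$. Let OPT(B) be its maximum using a set B of bids, and OPT its maximum using all bids. An algorithm is α-*competitive* if its expected welfare is at least OPT/α on every finite instance fixed in advance.

A user may delay her arrival and submit any bid satisfying the two timing conditions. Her report *covers* her needs if its interval contains her true interval and its demands dominate her true demands. In that case she gains her valuation times the fraction served. Otherwise she gains nothing. An auction is *truthful* if reporting honestly always maximizes gain minus payment. It is *individually rational* if honest users never have negative utility.

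Let $f^*(p)=\sup_{y\ge0}\{py-f(y)\}$. For cell prices p ≥ 0, define

$$u_i(p)=\max\Big\{0,\ \max_s\Big[b_i-\sum_{r,t}d_{ir}(t)p_{(r,s,t)}\Big]\Big\}.$$

**PROPOSITION 1.** *Under superlinear costs, $OPT(B)\le\sum_{i\in B}u_i(p)+\sum_ef_e^*(p_e)$ for all p ≥ 0. If x is optimal for B and $p_e=f_e'(y_e)$, then equality holds, and $b_i\sum_sx_{is}=u_i(p)+\sum_ep_ez_{ie}$ for every i ∈ B.*

PROOF. The inequality follows from $-f_e(y_e)\le f_e^*(p_e)-p_ey_e$. The last identity is the first-order optimality condition for bid i. Summing it over i gives equality. □

## 4. ONLINE AUCTION FOR SUPERLINEAR SERVER COSTS

### 4.1 Auction Design

**Rounds.** In each slot τ, the provider simulates an offline auction on an empty cloud. The participants are

$$B^\tau=\{i:\ t_i\le\tau\le t_i^-,\ \ t_i^+\le\tau+n-1\}.$$

Let $x^\tau$ be optimal for $B^\tau$. The VCG utility and payment of bid i in this round are

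$$U_i^\tau=OPT(B^\tau)-OPT(B^\tau\setminus\{i\}),\qquad \hat p_i^\tau=b_i\sum_sx_{is}^\tau-U_i^\tau .$$

**VM Allocation.** For an integer σ, called an *anchor*, let

$$w_\sigma(\tau)=\frac2{\Gamma+2}\sin^2\frac{\pi(\sigma-\tau+1)}{\Gamma+2}\quad\text{for }\sigma-\Gamma\le\tau\le\sigma,$$

and $w_\sigma(\tau)=0$ otherwise. These weights sum to 1. Bid i takes part in all of the rounds σ−Γ, …, σ exactly when σ lies in

$$A_i=[\max\{t_i+\Gamma,\ t_i^+-D\},\ t_i^-].$$

This set contains $t_i^-$. Each bid receives a weighted average of its round outcomes, using the anchor it likes best.

**Algorithm 1: Smoothly Averaged Auction AVG₁**

1. DEFINE $\eta=4\pi^2kD^2/(\Gamma+2)^3$ and $\lambda=1/(1+n\eta)$.
2. In each slot τ, compute $x^\tau$, $U^\tau$ and $\hat p^\tau$.
3. In slot $t_i^-$, choose $\sigma_i\in A_i$ maximizing $\sum_\tau w_{\sigma_i}(\tau)U_i^\tau$.
4. Allocate $x_{is}=\lambda\sum_\tau w_{\sigma_i}(\tau)x_{is}^\tau$ and charge $\lambda\sum_\tau w_{\sigma_i}(\tau)\hat p_i^\tau$.

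### 4.2 Analysis

**(i) Truthfulness, Individual Rationality, and Running Time**

**THEOREM 1.** *AVG₁ is truthful and individually rational. Round τ requires solving $|B^\tau|+1$ convex programs, which we assume are solved exactly.*

The proof is in Appendix A.

**(ii) Competitiveness in Social Welfare**

Bids that share a cell may use different anchors. The following lemma, proved in Appendix B, shows that the resulting mismatch has only a second-order cost.

**LEMMA 1.** *Let k > 1, ω, w ≥ 0 and η > 0, with $\eta\ge2k(\sqrt\omega-\sqrt w)^2$. Then*

$$\frac{\omega^k}{(w+\eta)^{k-1}}\le k\omega-(k-1)(w-\eta).$$

The square root of our weight function is Lipschitz with constant $\sqrt2\pi(\Gamma+2)^{-3/2}$. Hence the η of Algorithm 1 satisfies

$$2k\big(\sqrt{w_\sigma(\tau)}-\sqrt{w_{\sigma'}(\tau)}\big)^2\le\eta\quad\text{whenever }|\sigma-\sigma'|\le D.\tag{1}$$

**THEOREM 2.** *Under superlinear costs, if nη < 1, then AVG₁ is (1+nη)/(1−nη)-competitive. For Γ ≥ D, we have nη ≤ 8π²(1+β)(D/Γ)².*

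PROOF. Let $z^\tau,y^\tau$ be the loads in round τ, and let $p_e^\tau=f_e'(y_e^\tau)$.

Fix a cell e in slot t. Every bid using it has its anchor in [t−D, t], so only the n rounds τ ∈ [t−D−Γ, t] contribute to its load. Choose σ ∈ [t−D, t] to maximize $\sum_\tau w_\sigma(\tau)p_e^\tau$. Call the maximum $\bar p_e$, and write $w_\tau=w_\sigma(\tau)$. Define $\omega_\tau$ by

$$\omega_\tau y_e^\tau=\sum_iw_{\sigma_i}(\tau)z_{ie}^\tau,$$

taking $\omega_\tau=w_\tau$ if $y_e^\tau=0$. Then $\omega_\tau$ is a convex combination of weights with anchors in [t−D, t]. By (1), Lemma 1 applies to $(\omega_\tau,w_\tau)$ with the cell's exponent $k_e\le k$.

The true load is $y_e=\lambda\sum_\tau\omega_\tau y_e^\tau$, and the n numbers $\lambda(w_\tau+\eta)$ sum to 1. Also $p_e^\tau y_e^\tau=k_ef_e(y_e^\tau)$ and $f_e^*(p_e^\tau)=(k_e-1)f_e(y_e^\tau)$. Applying Jensen's inequality, Lemma 1, and Jensen's inequality again,

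$$\begin{aligned}f_e(y_e)&\le\lambda\sum_\tau\frac{\omega_\tau^{k_e}}{(w_\tau+\eta)^{k_e-1}}f_e(y_e^\tau)\\&\le\lambda\sum_\tau\big[\omega_\tau p_e^\tau y_e^\tau-(w_\tau-\eta)f_e^*(p_e^\tau)\big]\\&\le\lambda\Big[\sum_{i,\tau}w_{\sigma_i}(\tau)p_e^\tau z_{ie}^\tau-f_e^*(\bar p_e)+\eta\sum_\tau f_e^*(p_e^\tau)\Big].\end{aligned}\tag{2}$$

On every cell that bid i can use, $\sum_\tau w_{\sigma_i}(\tau)p_e^\tau\le\bar p_e$. Since $u_i$ is convex and non-increasing, Proposition 1 gives

$$b_i\sum_sx_{is}\ge\lambda\Big[u_i(\bar p)+\sum_{e,\tau}w_{\sigma_i}(\tau)p_e^\tau z_{ie}^\tau\Big].\tag{3}$$

Sum (3) over bids and subtract (2) over cells. The price terms cancel. Proposition 1 also gives $\sum_ef_e^*(p_e^\tau)\le OPT(B^\tau)$, so

$$W(x)\ge\lambda\Big[OPT-\eta\sum_\tau OPT(B^\tau)\Big].$$

Distinct rounds that are congruent modulo n use disjoint bids and disjoint slots. Therefore $\sum_\tau OPT(B^\tau)\le n\,OPT$, which proves the ratio. The last claim follows from n ≤ 2(Γ+2). □

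**(iii) Indivisible Bids**

**PROPOSITION 2.** *Assume superlinear costs and demands at most δ, and let 0 < θ < 1. Independently for each bid i, serve it whole on one server, choosing s with probability $(1-\theta)x_{is}$, and otherwise reject it. Scale payments by 1−θ. Truthfulness is preserved in expectation, and the expected welfare is at least*

$$(1-\theta)W(x)-\theta\sum_ef_e\big((k_e-1)\delta/\theta\big).$$

For a fixed system, horizon and θ, the additive term vanishes as δ → 0. The proof is in Appendix C.

## 5. EXTENSION TO CAPACITATED SERVERS

The auction AVG₂ uses the same rounds with flat weights. It allocates $\frac1n\sum_{\tau:i\in B^\tau}x_{is}^\tau$ and charges $\frac1n\sum_{\tau:i\in B^\tau}\hat p_i^\tau$.

**THEOREM 3.** *Under either kind of cost, AVG₂ is feasible, truthful, individually rational and (1 + D/(Γ+1))-competitive.*

PROOF. Incentives are treated in Appendix A. Each bid and each cell occurs in at most n rounds. By convexity, the allocation is feasible and its welfare is at least $\frac1n\sum_\tau OPT(B^\tau)$.

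Take an offline optimum $x^*$ and share each cell's cost among the bids in proportion to their loads. Let $g_i$ be bid i's value minus its cost shares, so that $\sum_ig_i=OPT$. By convexity, deleting any set of bids saves at least their cost shares. Optimality therefore gives $g_i\ge0$, and restricting $x^*$ gives $OPT(B^\tau)\ge\sum_{i\in B^\tau}g_i$. Every bid lies in at least Γ+1 rounds, so the welfare is at least (Γ+1)OPT/n. □

**THEOREM 4.** *For all Γ, D and α < 1 + D/(Γ+1), there is a capacitated system with one server, finitely many resource types and zero operating cost on which no online algorithm is α-competitive.*

PROOF. Fix large integers N and T. Call the elements of $[N]^T$ *colors*, and draw a hidden color $c^*$ uniformly. For each σ ∈ [T] and each color c that agrees with $c^*$ in its first σ coordinates, create a bid (σ,c) of price 1. It arrives at σ−Γ and occupies [σ, σ+D].

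There is a unit-capacity resource for each map $\chi:[N]^T\to\mathbb Z_{D+1}$. Bid (σ,c) demands one unit of χ throughout its interval if χ(c) ≡ σ, and none otherwise. Setting x = 0 for absent bids, the capacity constraints in slot t are equivalent to

$$\sum_c\ \max_{t-D\le\sigma\le t}x_{\sigma,c}\le1.\tag{4}$$

Accepting every bid $(\sigma,c^*)$ is feasible, so OPT ≥ T.

Let ℓ(c) be the length of the longest common prefix of c and $c^*$. Call (σ,c) *early* if ℓ(c) ≥ σ+Γ+1. When this bid is answered, coordinate σ+Γ+1 of $c^*$ is still unknown. Since $\sum_cx_{\sigma,c}\le1$, the expected total value from early bids is at most T/N.

Let x′ be the allocation to the remaining bids. For each c, it is supported on the Γ+1 start times in [ℓ(c)−Γ, ℓ(c)]. Any j of these times, with 1 ≤ j ≤ Γ+1, give intervals covering at least j+D ≥ jn/(Γ+1) slots. Integrating over the level sets of x′,

$$\sum_t\max_{t-D\le\sigma\le t}x'_{\sigma,c}\ge\frac n{\Gamma+1}\sum_\sigma x'_{\sigma,c}.$$

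Sum over c and apply (4) in the T+D slots. The expected welfare is at most (T+D)(Γ+1)/n + T/N. Now let N, T → ∞. □

## 6. THE OPTIMAL COMPETITIVE RATIO

For a given system, let α\* be the infimum of the ratios achievable by online algorithms, truthful or not. We say that costs have a *common exponent* if all $\beta_{rs}=\beta$. The coefficients $h_{rs}$ may still differ.

### 6.1 Lower Bounds

**THEOREM 5.** *Let m = ⌊Γ/D⌋ + 1.*

*(a) For superlinear costs with a common exponent, α\* ≥ 1 + min{1/(6m), k/(24m²)}.*

*(b) For such costs with β fixed, α\* ≥ 1 + (π²/32 − o(1))k/m² as m → ∞.*

*(c) For a single capacitated server with one resource type, α\* ≥ 1 + 1/(2m).*

PROOF. We use one resource type. With a common exponent, the cheapest way to carry a load is to split it among servers in fixed proportions. So for (a) and (b) we may assume one server and, after rescaling, $f(y)=y^k/k$ and $f^*(p)=p^q/q$.

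Choose $a_1,\dots,a_m\in(0,1]$. For 0 ≤ j < m, the bid *link j* occupies [jD, (j+1)D]. It demands $1/a_j$ in its first slot (zero if j = 0), $1/a_{j+1}$ in its last slot, and nothing in between. Its price equals its total demand.

Toss a fair coin ξ = ±1. If ξ = 1, a *late bid* demands one unit in slot mD at price $1+a_m$. All bids give notice exactly Γ. Scale all demands and prices by a large common factor, so that x ≤ 1 does not bind in the offline solutions below.

Give slot jD, for 1 ≤ j ≤ m, the price $P_j=1+\xi(-1)^{m-j}a_j$. Every bid other than link 0 offers exactly the price of its bundle. Link 0 does so in expectation, and it is answered before ξ is revealed because mD > Γ. Using $-f(y)\le f^*(P)-Py$, every online algorithm satisfies

$$\mathbb E\,W\le\frac1{2q}\sum_{j=1}^m\big[(1+a_j)^q+(1-a_j)^q\big].$$

Offline, serve the late bid and links m−2, m−4, … if ξ = 1. Otherwise serve links m−1, m−3, …. In either case the served bids load distinct slots, and each bid is used in exactly one of the two cases.

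Served optimally on its own, link 0 yields 1/q, and the late bid yields $(1+a_m)^q/q$. Link j ≥ 1 yields $2g(\ell_j)/q$, where

$$\ell_j=\ln\frac{a_{j+1}}{a_j},\qquad g(\ell)=\frac{\cosh^q(\ell/2)}{\cosh^{q-1}(k\ell/2)}=1-\frac{k\ell^2}8+O(\ell^4).$$

Consequently,

$$\alpha^*\ge\frac{1+2\sum_{j=1}^{m-1}g(\ell_j)+(1+a_m)^q}{\sum_{j=1}^m[(1+a_j)^q+(1-a_j)^q]}.\tag{5}$$

*(a)* Take every $a_j=a=\min\{1,\beta/(4m)\}$, so that (q−1)a ≤ 1/(4m). We claim that

$$(1+a)^q+(1-a)^q-2\le2q(q-1)a^2 .$$

For q ≥ 2, this follows from Taylor's theorem and $(1+a)^{q-2}\le e^{1/4}$. For q < 2, the even binomial coefficients are nonnegative, so the left side is at most $(2^q-2)a^2\le2(q-1)a^2$.

Thus (5) is at least (2m+qa)/(2m+qa/2). Since min{1, k/(4m)} ≤ qa ≤ 2m, part (a) follows.

*(b)* Fix 0 < φ < π/2 and take $a_j=\beta\varphi/(2m\cos(\varphi j/m))$. Then $\ell_j=(\varphi/m)\tan(\varphi j/m)+O(m^{-2})$. Up to $O(m^{-2})$, the numerator of (5) exceeds the denominator by

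$$qa_m-q(q-1)\sum_ja_j^2-\frac k4\sum_j\ell_j^2 .$$

Replacing the sums by integrals, again with error $O(m^{-2})$, this is

$$\frac{k\varphi}{4m}\big[2\sec\varphi-\tan\varphi-(\tan\varphi-\varphi)\big]\ge\frac{k\varphi^2}{4m}.$$

The denominator is 2m + O(1/m). Letting φ → π/2 proves (b).

*(c)* Take every $a_j=1$, and multiply all prices by M. With capacity C, the same slot prices give E W ≤ mMC. The same offline choices, served up to capacity, give E OPT ≥ (m+½)MC − m f(C). Let M → ∞. □

**COROLLARY 1.** *For superlinear costs with a common exponent and Γ ≥ D,*

$$\alpha^*-1=\Theta\big(\min\{D/\Gamma,\ (1+\beta)(D/\Gamma)^2\}\big),$$

*with absolute constants. A truthful auction attains this order.*

PROOF. The lower bound is Theorem 5(a), since m ≤ 2Γ/D. If kD/Γ ≤ 1/(16π²), then nη ≤ ½ and we use AVG₁. Otherwise we use AVG₂. □

### 6.2 A Matching Algorithm

The following inequality is proved in Appendix D. Doob's maximal inequality bounds the same expression without the averaging. With averaging, the constant tends to 1.

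**LEMMA 2.** *Fix k > 1 and γ > 0. For all sufficiently large Γ/D, there is a distribution ν on {0, …, Γ} with the following property. For every random variable P ≥ 0 on a finite filtered probability space, with $P_j=\mathbb E[P\mid\mathcal F_j]$,*

$$\mathbb E\max_{0\le\sigma\le D}\Big(\sum_j\nu_jP_{\sigma+j}\Big)^q\le\alpha\,\mathbb EP^q,\qquad\alpha=1+(1+\gamma)\frac{\pi^2kD^2}{32\,\Gamma^2}.$$

**THEOREM 6.** *For superlinear costs with a fixed common exponent, as Γ/D → ∞,*

$$\alpha^*=1+\Big(\frac{\pi^2}{32}+o(1)\Big)(1+\beta)\Big(\frac D\Gamma\Big)^2 .$$

PROOF. Theorem 5(b) gives the lower bound. For the upper bound, take ν and α from Lemma 2.

First suppose that the instance is drawn from a known distribution with finite support. Let $\mathcal F_\tau$ be generated by the bids that arrive by slot τ, and let $x^*$ be an offline optimum. Define the online allocation

$$x_{is}=\frac1\alpha\sum_{j=0}^\Gamma\nu_j\,\mathbb E\big[x_{is}^*\mid\mathcal F_{t_i^--\Gamma+j}\big].$$

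All data of bid i are known by slot $t_i^--\Gamma$. Hence the expected value served is exactly 1/α times that of $x^*$.

Fix a cell in slot t with cost f. Let $Y_\sigma$ be its load under $x^*$ from bids starting at σ ∈ [t−D, t], and let $Y=\sum_\sigma Y_\sigma$. Let y be its online load, and set

$$P=f'(y),\qquad N_\sigma=\sum_j\nu_j\,\mathbb E[P\mid\mathcal F_{\sigma-\Gamma+j}].$$

Conditional expectation is self-adjoint, and $f^*(p)$ is a constant times $p^q$. The Fenchel–Young inequality and Lemma 2 give

$$\mathbb E[Py]=\frac1\alpha\sum_\sigma\mathbb E[Y_\sigma N_\sigma]\le\frac1\alpha\mathbb E\Big[f(Y)+f^*\big(\max_\sigma N_\sigma\big)\Big]\le\frac1\alpha\mathbb Ef(Y)+\mathbb Ef^*(P).$$

Since $Py=f(y)+f^*(P)$, we obtain E f(y) ≤ E f(Y)/α. Summing over cells gives E W ≥ E OPT/α.

It remains to remove the distribution. A deterministic online algorithm assigns a point of a simplex to each pair consisting of a history and a bid starting at the end of that history. These algorithms form a compact convex product space. On each instance, W − OPT/α is a continuous concave function of the algorithm. By the minimax theorem, for every finite family of instances, some algorithm makes all these functions nonnegative. By compactness, one algorithm does so for all instances. Finally, γ is arbitrary. □

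## 7. CONCLUDING REMARKS

To come within a small fraction ε of the optimal welfare, a provider needs notice of about D/ε when capacities bind. Under uncapacitated superlinear costs, notice of about $\pi D\sqrt{(1+\beta)/(32\varepsilon)}$ is necessary and sufficient as ε → 0.

The leading coefficient proved for AVG₁ is 8π², which is 256 times the optimal one. We do not know whether a truthful or efficient algorithm attains π²/32. We have also made no claim about the provider's profit.

## 8. REFERENCES

[1] X. Zhang, Z. Huang, C. Wu, Z. Li, and F. C. M. Lau, "Online Auctions in IaaS Clouds: Welfare and Profit Maximization with Server Costs," in *Proc. of ACM SIGMETRICS*, 2015.

[2] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and Profit Maximization with Production Costs," in *Proc. of IEEE FOCS*, 2011.

[3] Z. Huang and A. Kim, "Welfare Maximization with Production Costs: A Primal Dual Approach," in *Proc. of ACM-SIAM SODA*, 2015.

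[4] X. Tan, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang, "Online Combinatorial Auctions for Resource Allocation with Supply Costs and Capacity Limits," arXiv:2209.07035.

[5] F. Ekbatani, Y. Feng, I. Kash, and R. Niazadeh, "Online Job Assignment," arXiv:2506.06893.

[6] Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor, and J. Yaniv, "Truthful Online Scheduling with Commitments," in *Proc. of ACM EC*, 2015.

[7] Y. Feng and R. Niazadeh, "Batching and Optimal Multi-stage Bipartite Allocations," arXiv:2211.16581.

[8] M. Lin, Z. Liu, A. Wierman, and L. Andrew, "Online Algorithms for Geographical Load Balancing," in *Proc. of IGCC*, 2012.

[9] Y. Lin, G. Goel, and A. Wierman, "Online Optimization with Predictions and Non-convex Losses," arXiv:1911.03827.

[10] Y. Li, G. Qu, and N. Li, "Online Optimization with Predictions and Switching Costs: Fast Algorithms and the Fundamental Limit," arXiv:1801.07780.

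[11] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai, "Online Batching with Lookahead: Adversarial Limits and Stochastic Gains," arXiv:2610.16013.

[12] D. S. Hochbaum and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM*, 1985.

[13] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[14] Z. G. Tang, J. Wu, and H. Wu, "(Fractional) Online Stochastic Matching via Fine-Grained Offline Statistics," in *Proc. of ACM STOC*, 2022.

[15] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit Convex Optimization: √T Regret in One Dimension," in *Proc. of COLT*, 2015.

## APPENDIX

### A. PROOF OF THEOREM 1 AND INCENTIVES OF AVG₂

Round payments are nonnegative because costs are non-decreasing. A report that does not cover the user's needs therefore gives utility at most 0. An honest report gives $U_i^\tau\ge0$ in each of its rounds.

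Now consider a covering report. Its arrival is no earlier, its start no later, and its end no earlier than the true ones. Its sets of rounds and anchors are thus subsets of the true ones. The other participants of each round are unchanged.

In round τ, her utility equals the round's welfare, evaluated with her true valuation and her reported demands, minus $OPT(B^\tau\setminus\{i\})$. Replacing the reported demands by the true ones cannot raise the cost. So her utility in that round is at most the honest value $U_i^\tau$.

Her total utility is therefore at most $\lambda\max_{\sigma\in A_i}\sum_\tau w_\sigma(\tau)U_i^\tau$ in AVG₁, and at most $\frac1n\sum_{\tau:i\in B^\tau}U_i^\tau$ in AVG₂. Honest reporting attains both bounds. Each round solves one program for $B^\tau$ and one for each $B^\tau\setminus\{i\}$. □

### B. PROOF OF LEMMA 1

Write β = k−1. The case ω = w = 0 is trivial.

*Case 1: ω ≤ w.* Let $\psi(v)=v^k-kv+\beta$. Both ψ and $2k\beta(1-\sqrt v)^2$ vanish at v = 1, as do their first derivatives. On (0,1], their second derivatives satisfy $k\beta v^{k-2}\le k\beta v^{-3/2}$. Hence

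$$w\,\psi(\omega/w)\le2k\beta(\sqrt w-\sqrt\omega)^2\le\beta\eta .$$

The left side of the lemma is at most $w(\omega/w)^k=w\psi(\omega/w)+k\omega-\beta w$, and the claim follows.

*Case 2: ω > w.* Let v = 1 − w/ω. Taylor's theorem gives $(1+\beta v)^{-1/\beta}\le1-v+kv^2/2$. Also $\omega v^2\le4(\sqrt\omega-\sqrt w)^2$. Thus $\omega(1+\beta v)^{-1/\beta}\le w+\eta$, and

$$\frac{\omega^k}{(w+\eta)^\beta}\le\omega(1+\beta v)=k\omega-\beta w.\qquad\square$$

### C. PROOF OF PROPOSITION 2

Every expected utility is multiplied by 1−θ, so incentives are preserved.

Fix a cell e with exponent $k_e=1+\beta_e$. Its random load Z is a sum of independent variables in [0,δ], with mean $(1-\theta)y_e$. Put $N=\|Z\|_{k_e}$. By independence,

$$N^{k_e}\le\mathbb EZ\cdot\mathbb E(Z+\delta)^{\beta_e}\le\mathbb EZ\cdot(N+\delta)^{\beta_e}.$$

If N > 0, this gives $\mathbb EZ\ge N(1+\delta/N)^{-\beta_e}\ge N-\beta_e\delta$. By convexity,

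$$\mathbb Ef_e(Z)=f_e(N)\le(1-\theta)f_e(y_e)+\theta f_e(\beta_e\delta/\theta).$$

Summing over cells completes the proof. □

### D. PROOF OF LEMMA 2

We mix two distributions. A cosine distribution supplies the sharp constant. A small earlier component absorbs the error caused by large martingale jumps.

**Step 1: The cosine distribution.** For an integer L, let ε = πD/(2L), and assume ε ≤ ½. Let $\theta_j$ be πj/(2L) clipped to [0, π/2]. Define J ∈ {0, …, L−1} by $\Pr[J\ge j]=\cos\theta_j$, and set

$$T_\sigma X=\sum_j\Pr[J=j]\,\mathbb E[X\mid\mathcal F_{\sigma+j}].$$

Fix κ > k/8. Below, C denotes constants depending only on k and κ. We claim that

$$\mathbb E\max_{0\le\sigma\le D}(T_\sigma P)^q\le\mathbb EP^q+C\varepsilon(\mathbb EP^q-\mathbb EP_0^q)+\kappa\varepsilon^2\,\mathbb EP^q.\tag{6}$$

Conditioning on an atom of $\mathcal F_0$ and scaling, we may assume $P_0=1$. Put

$$X=P-1,\quad M=\max_\sigma T_\sigma X,\quad\Phi(u)=|1+u|^q-1-qu,\quad V=\mathbb E\Phi(X)=\mathbb EP^q-1 .$$

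The left side of (6) is $1+q\,\mathbb EM+\mathbb E\Phi(M)$.

The convex function Φ is comparable to $u^2(1+|u|)^{q-2}$. In particular, Φ(v) ≤ CΦ(u) whenever |v| ≤ 2|u|. The law of J is unimodal with atoms at most π/(2L), so it differs from its unit shift by at most π/L in ℓ₁ norm.

*(i) Comparing Φ(M) with Φ(T₀X).* Write $M=(1-2\varepsilon)T_0X+2\varepsilon Z$. The ℓ₁ bound gives |Z| ≤ 2A, where A is a convex combination, with deterministic weights, of the variables $|\mathbb E[X\mid\mathcal F_j]|$. Jensen's inequality gives E Φ(Z) ≤ CV. Therefore

$$\mathbb E\Phi(M)\le\mathbb E\Phi(T_0X)+C\varepsilon V.\tag{7}$$

*(ii) Bounding E M.* Choose h ∈ (0,1) so that $\mu=\min_{|u|\le h}\Phi''(u)$ satisfies $q^2/(8\mu)\le\kappa$. This is possible because $q^2/\Phi''(0)=k$.

Let X′ be X clipped to [−h,h], and let X″ = X − X′. Then E|X″| ≤ CV. Let $\zeta_j$, j ≥ 1, be the martingale differences of X′, extending the filtration if necessary so that X′ is eventually measurable. Then

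$$T_\sigma X'=\mathbb EX'+\sum_j\cos\theta_{j-\sigma}\,\zeta_j,\qquad G:=\mathbb EX'^2-\mathbb E(T_0X')^2=\sum_j\sin^2\theta_j\,\mathbb E\zeta_j^2 .$$

For σ ≥ 1, we have $0\le\cos\theta_{j-\sigma}-\cos\theta_{j-\sigma+1}\le\frac\pi{2L}\sin\theta_j$. By orthogonality,

$$\|(T_\sigma-T_{\sigma-1})X'\|_2\le\frac\pi{2L}\sqrt G .$$

The ℓ₁ bound gives $\mathbb E|(T_\sigma-T_{\sigma-1})X''|\le\frac\pi L\mathbb E|X''|$. Both $T_0X$ and each $(T_\sigma-T_{\sigma-1})X$ have mean zero. Hence

$$\mathbb EM\le\sum_{\sigma=1}^D\mathbb E\big[(T_\sigma-T_{\sigma-1})X\big]^+=\frac12\sum_{\sigma=1}^D\mathbb E\big|(T_\sigma-T_{\sigma-1})X\big|\le\frac\varepsilon2\sqrt G+C\varepsilon V.\tag{8}$$

*(iii) The gain from averaging.* Let $H(u)=\min_v\{v^2/2+h|u-v|\}$ be the Huber function. The minimum is attained by clipping u to [−h,h]. Since $T_0$ is a contraction in $L^1$,

$$\mathbb EH(T_0X)\le\tfrac12\mathbb E(T_0X')^2+h\,\mathbb E|T_0X''|\le\mathbb EH(X)-G/2 .$$

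The function Φ − μH is convex, so applying $T_0$ cannot increase its expectation. It follows that

$$\mathbb E\Phi(T_0X)\le V-\mu G/2.\tag{9}$$

Finally, $\frac{q\varepsilon}2\sqrt G-\frac\mu2G\le\frac{q^2\varepsilon^2}{8\mu}\le\kappa\varepsilon^2$. Combining (7)–(9), removing the conditioning and using $\mathbb EP_0^q\le\mathbb EP^q$ proves (6).

**Step 2: The early distribution.** Fix a small δ > 0 and let Γ₀ = ⌊δΓ⌋. Let $w_\sigma$, n₀ and η₀ be the quantities of Sec. 4 for notice Γ₀, with time shifted so that $w_\sigma$ is supported on [σ, σ+Γ₀]. For large Γ/D, we have $n_0\eta_0\le CD^2/(\delta\Gamma)^2$.

Put $a_\tau=w_0(\tau)+\eta_0$ for 0 ≤ τ ≤ Γ₀+D. By (1) and Lemma 1, for every σ ∈ [0,D],

$$\sum_\tau\frac{w_\sigma(\tau)^k}{a_\tau^{k-1}}\le1+(k-1)n_0\eta_0 .$$

Hölder's inequality then gives $\big(\sum_\tau w_\sigma(\tau)P_\tau\big)^q\le e^{n_0\eta_0}\sum_\tau a_\tau P_\tau^q$. Let $Q=P_{\Gamma_0+D}$. Since $\sum_\tau a_\tau=1+n_0\eta_0$ and $\mathbb EP_\tau^q\le\mathbb EQ^q$,

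$$\mathbb E\max_{0\le\sigma\le D}\Big(\sum_\tau w_\sigma(\tau)P_\tau\Big)^q\le e^{2n_0\eta_0}\,\mathbb EQ^q.\tag{10}$$

**Step 3: Mixing.** Take L = Γ−Γ₀−D. Let ν equal $w_0$ with probability δ³, and the law of Γ₀+D+J otherwise. Apply (10) to the first component. Apply (6), with the filtration shifted by Γ₀+D, to the second. By convexity, for large Γ/D the left side of Lemma 2 is at most

$$\mathbb EP^q-(\delta^3-C\varepsilon)(\mathbb EP^q-\mathbb EQ^q)+\Big(\kappa\varepsilon^2+C\delta\frac{D^2}{\Gamma^2}\Big)\mathbb EP^q .$$

As Γ/D → ∞, we have ε = (1+o(1))πD/(2(1−δ)Γ), so the middle term is eventually nonpositive. Choosing κ close enough to k/8 and δ small enough proves the lemma. □
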